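# State Minimization of Nondeterministic Hanoi Omega-Automata Is NEXP-Hard, Even to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanoi omega-automata (HOA) describe exponentially large alphabets through Boolean guards. For emptiness, inclusion and game solving, this encoding is known to cost at most a few levels of the polynomial hierarchy. We show that it costs far more for state minimization. For nondeterministic HOA, with the target acceptance condition given and no restriction on the target's guards, the problem is NEXP-complete for reachability, safety, Büchi, co-Büchi, parity, Rabin, Streett and Muller acceptance. Over explicit alphabets it is in PSPACE. For every $\varepsilon>0$, it is NEXP-hard even to distinguish an $n$-state HOA that is already minimal from one that has an equivalent with at most $n^\varepsilon$ states. This holds when all runs are accepting and all guards are conjunctions of literals. Without any complexity assumption, no polynomial-time procedure always removes a single state from automata for which polylogarithmically many states suffice. Finally, when guards may be circuits, Büchi HOA always have state-minimal equivalents of polynomial size if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.

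## 1 Introduction

Tools for temporal verification and synthesis exchange automata in the Hanoi Omega-Automata format [3]. Transitions in this format carry Boolean formulas over atomic propositions, so a small automaton can have an exponentially large alphabet. Filiot, Joseph, Pérez and Sunny [11] recently asked what this encoding costs. Their answer for emptiness, inclusion and games is moderate. Some problems move up within the polynomial hierarchy, while those that were already complete for PSPACE or EXPSPACE stay where they were.

Their study leaves out another basic step of the synthesis pipeline, which is making the automaton smaller. Determinization and complementation are exponential in the number of states, so tools try hard to reduce this number beforehand, mostly with heuristics [8]. Over an explicit alphabet, exact minimization of a Büchi automaton is in PSPACE: guess a smaller automaton and test equivalence. Equivalence of Büchi HOA is still in PSPACE [11], so one might expect the same bound for HOA. We show that the problem is NEXP-complete, and that it admits essentially no approximation.

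**Why is minimization different?** An automaton with $k$ states must say which transitions each valuation enables. Its guards need not be short, and they can store an exponentially long solution of a search problem. We build automata from which a state can be removed only by storing such a solution. Once the solution is available, almost all states can be removed. The guards of our input automata are trivial, so the difficulty does not come from testing them for satisfiability. It does matter that we count states: if the total size of the target is bounded in unary, the guess-and-test algorithm applies again.

**What was known?** Minimizing nondeterministic finite automata over explicit alphabets is PSPACE-complete [23, 14]. Gramlich and Schnitger [12] ruled out polynomial-time approximation within a factor $o(n)$ unless P = PSPACE. For deterministic inputs, approximation within $n^{1-\varepsilon}$ is NP-hard [6]. These problems lie in PSPACE, so the lower bounds cannot be made unconditional without separating P from PSPACE.

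Minimization of deterministic automata has been studied for symbolic alphabets [10] and for infinite words [20, 5]. In particular, Casares [5] relates it to chromatic numbers. The closest earlier sign of an exponential jump is that edge clique cover [9] and biclique cover [7] remain NP-hard with a logarithmic budget. Biclique cover corresponds to minimization for words of length two, but those reductions do not give a gap like the one below.

**Contributions.** We call reachability, safety, Büchi, co-Büchi, parity, Rabin, Streett and Muller conditions *classical*. Automata are nondeterministic unless stated otherwise.

1. It is NEXP-hard to distinguish $n$-state HOA for which $n^\varepsilon$ states suffice from those that cannot lose even one state (Theorem 6). With classical input and target conditions, state minimization is NEXP-complete (Theorem 9).
2. Unconditionally, no polynomial-time algorithm approximates the minimum number of states within $n/(\log n)^{c}$, for a suitable constant $c$ (Corollary 7).
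3. With circuits as guards, state-minimal Büchi HOA of polynomial size always exist exactly when $\mathrm{NEXP}\subseteq\mathrm{P/poly}$. If this inclusion fails, saving one state can force a superpolynomial increase in size (Theorem 12).
4. For complete deterministic inputs and targets with Emerson–Lei acceptance, minimization is in $\Sigma_2$, and guards of polynomial size suffice (Proposition 10).

| Acceptance | Non-emptiness [11] | Inclusion [11] | State minimization |
|---|---|---|---|
| Classical | NP-complete | PSPACE-complete | **NEXP-complete** |
| Emerson–Lei | NP-complete | EXPSPACE-complete | **EXPSPACE-complete** |

The Emerson–Lei entry follows easily from known results. The NEXP lower bound has two parts. Section 3 proves a large gap for the chromatic number of succinct hypergraphs. Section 4 turns such a hypergraph into a language whose minimum number of states is exactly the chromatic number plus a small known quantity.

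## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. Logarithms are in base 2. The class $\Sigma_2$ is the second level of the polynomial hierarchy.

**Hanoi Omega-Automata.** We use the model of [11]. An HOA $\mathcal A$ has finitely many states, some of them initial, and a finite set $\mathcal P$ of propositions. A transition $(q,\varphi,c,q')$ has a *guard* $\varphi$, which is a Boolean formula over $\mathcal P$, and a color $c\in[d]$. The letters are the valuations of $\mathcal P$. A *run* on $v_1v_2\cdots$ is an infinite path from an initial state whose $i$th guard is satisfied by $v_i$. A word may have no run.

Acceptance depends on the colors of a run. A *reachability* condition asks that a color from a given set occur. A *safety* condition asks that only colors from a given set occur. An *Emerson–Lei* condition is a Boolean formula about which colors occur infinitely often. The other six classical types are the usual special cases of Emerson–Lei conditions. The size $\|\mathcal A\|$ counts states, propositions, colors, and the symbols in the guards and in the condition.

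An HOA is *looping* if all its runs are accepting. This is a special case of every type above. An HOA is *simple* if it is looping, its guards are conjunctions of literals, and each letter enables at most one transition from each state. Thus its only nondeterministic choice is the initial state.

**State Minimization.** The input consists of an HOA $\mathcal A$, a target acceptance condition, and a number $k$ in unary. The question is whether some HOA over $\mathcal P$, with the target condition and at most $k$ states, recognizes $\mathcal L(\mathcal A)$. We call $\mathcal A$ *absolutely minimal* if no HOA with fewer states recognizes $\mathcal L(\mathcal A)$ under any reachability, safety or Emerson–Lei condition.

**Succinct Formulas.** A *succinct 3-CNF* $\Psi$ of size $N$ is given by a circuit of size $N$ that maps each index to a clause of three literals. Variables are named by strings in $\{0,1\}^\ell$, with $\ell\le N$. Satisfiability is NEXP-complete, by the succinct form of the Cook–Levin reduction [17].

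**Succinct Hypergraphs.** A *succinct hypergraph* on $\{0,1\}^r$ is given by a circuit with inputs $a_1,\dots,a_m\in\{0,1\}^r$ and further auxiliary inputs. Its edges are the sets $\{a_1,\dots,a_m\}$ for which some value of the auxiliary inputs makes the circuit accept. Repetitions among the $a_i$ are allowed. Its size is that of the circuit, including the inputs.

A set of vertices is *independent* if it contains no edge. Its *density* is its cardinality divided by $2^r$. A *proper partition* is a partition of the vertices into independent sets. The *chromatic number* $\chi$ is the least number of classes in a proper partition.

## 3 A Gap for Succinct Hypergraphs

Khot and Saket [15] used PCPs to prove very large chromatic gaps for explicit hypergraphs with edges of constant size. We need a succinct version, but we can afford edges of polynomial size. This allows a direct proof.

We encode an assignment by a multilinear extension followed by a Hadamard code, as in [2, 24]. A dense set of positions that all hold the same bit rules out one of any few mutually exclusive hypotheses about the assignment. We then prune a search tree, an idea familiar from membership comparable sets [16].

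**Lemma 1.** *Given a succinct 3-CNF $\Psi$ of size $N$ and an integer $s\ge1$, one can construct in time polynomial in $N+s$ a succinct hypergraph $H$ with the following properties.*

1. *If $\Psi$ is satisfiable, then $\chi(H)\le2$.*
2. *If $H$ has an independent set of density at least $2^{-s}$, then $\Psi$ is satisfiable.*

*Proof.* Put $\delta=2^{-s}$, and let $K$ be the least power of two with $K\ge s+7$. A partial assignment to the variables of $\Psi$ is *short* if it assigns at most $2K$ variables. We identify each short assignment with a canonical code in $\{0,1\}^\mu$, where $\mu=2K(\ell+2)$. Two partial assignments are *incompatible* if they give some variable different values.

Let $f$ be the least power of two with $f\ge4(\mu+1)K/\delta$. Let $\mathbb F$ be the field with $f$ elements, which can be constructed in time polynomial in $\log f$ [22]. Write $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ for the trace, and fix distinct $\tau_1,\dots,\tau_K\in\mathbb F$. Let $W$ be the set of univariate polynomials over $\mathbb F$ of degree at most $\mu K$. It is an $\mathbb F_2$-vector space of dimension $w=(\mu K+1)\log f$.

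**Vertices.** The vertex set is $V=\mathbb F\times\mathbb F^\mu$, written in binary. For a total assignment $X$, let $P_X:\mathbb F^\mu\to\mathbb F$ be the multilinear polynomial that is 1 on the short assignments extended by $X$, and 0 on all other points of $\{0,1\}^\mu$. The *value* of a vertex $(\alpha,y)$ under $X$ is $\operatorname{Tr}(\alpha P_X(y))$.

**Exclusions.** Let $S\subseteq V$ and $b\in\mathbb F_2$. An *$(S,b)$-exclusion* consists of

- pairwise incompatible short assignments $C_1,\dots,C_K$ and an index $i\in[K]$;
- a polynomial curve $\gamma:\mathbb F\to\mathbb F^\mu$ of degree at most $K$, with $\gamma(\tau_j)=C_j$ for all $j$;
- a set $T$ of at most $w+1$ pairs $(\alpha,\tau)\in\mathbb F^2$, each with $(\alpha,\gamma(\tau))\in S$;

such that no $g\in W$ satisfies

$$
\operatorname{Tr}(\alpha g(\tau))=b\ \text{ for all }(\alpha,\tau)\in T,\qquad g(\tau_i)=1,\qquad g(\tau_j)=0\ \text{ for all }j\ne i. \tag{1}
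$$

We then say that $C_i$ is *excluded*, and that the exclusion *uses* the vertices $(\alpha,\gamma(\tau))$ for $(\alpha,\tau)\in T$. System (1) is linear over $\mathbb F_2$, so its infeasibility can be checked in time polynomial in $N+s$. A partial assignment is *dead* for $(S,b)$ if it extends an excluded assignment, and *alive* otherwise.

**Claim A.** *If every vertex of $S$ has value $b$ under $X$, then $X$ extends no assignment that is dead for $(S,b)$.*

*Proof.* Otherwise $X$ extends an excluded $C_i$. It then extends no other $C_j$ of that exclusion. Hence $g=P_X\circ\gamma$, which belongs to $W$, satisfies (1). ◁

**Claim B.** *If $S$ has density at least $\delta$, then for each $b$, among any $K$ pairwise incompatible short assignments, one is excluded.*

*Proof.* Let $\gamma_0$ be the curve of degree less than $K$ with $\gamma_0(\tau_j)=C_j$ for all $j$. For $v\in\mathbb F^\mu$, put

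$$
\gamma_v(\tau)=\gamma_0(\tau)+v\prod_{j=1}^K(\tau-\tau_j),\qquad T_v=\{(\alpha,\tau):(\alpha,\gamma_v(\tau))\in S\}.
$$

Choose $v$ uniformly. For each $\tau\notin\{\tau_1,\dots,\tau_K\}$, the point $\gamma_v(\tau)$ is uniform. Therefore $\mathbb E\,|T_v|/f^2\ge\delta-K/f$. Call $v$ *good* if $|T_v|/f^2\ge\delta/2+\mu K/f$. Since $|T_v|/f^2\le1$,

$$
\Pr[v\text{ is good}]\ \ge\ \delta/2-(\mu+1)K/f\ \ge\ \delta/4. \tag{2}
$$

Fix a good $v$. Let $U$ be the $\mathbb F_2$-subspace of those $g\in W$ with $\operatorname{Tr}(\alpha g(\tau))=0$ for all $(\alpha,\tau)\in T_v$. Consider the sign $(-1)^{\operatorname{Tr}(\alpha g(\tau))}$. Its average over $g\in U$ is always 0 or 1, and is 1 when $(\alpha,\tau)\in T_v$. Its average over $\alpha\in\mathbb F$ is 1 if $g(\tau)=0$, and 0 otherwise. A nonzero $g\in W$ has at most $\mu K$ roots, so

$$
\frac{|T_v|}{f^2}\ \le\ \Pr_{g\in U,\ \tau\in\mathbb F}[g(\tau)=0]\ \le\ \frac1{|U|}+\frac{\mu K}{f}.
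$$

It follows that $|U|\le2^{s+1}$.

Suppose that (1), with $T=T_v$, has a solution $g_i$ for every $i$. The differences $g_i-g_K$ for $i<K$ belong to $U$. Evaluating them at $\tau_1,\dots,\tau_{K-1}$ shows that they are linearly independent. This gives $|U|\ge2^{K-1}>2^{s+1}$, a contradiction.

So one of these systems is infeasible. An infeasible linear system in $w$ unknowns has an infeasible subsystem of at most $w+1$ equations. We can therefore shrink $T_v$ to the required size. ◁

**Edges.** Each node of a decision tree over the variables of $\Psi$ corresponds to a partial assignment. An *$(S,b)$-refutation* is a decision tree with at most $K^2$ leaves in which every leaf is dead for $(S,b)$ or falsifies a clause of $\Psi$. Each leaf is annotated with the relevant exclusion or clause index.

The edges of $H$ are the nonempty sets $e$ of at most $m=2K^2(w+1)$ vertices that have both an $(e,0)$-refutation and an $(e,1)$-refutation. Refutations have size polynomial in $N+s$ and can be checked in polynomial time. Taking them as auxiliary inputs gives the circuit for $H$.

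**Item 1.** Let $X$ satisfy $\Psi$, and partition the vertices by their value under $X$. Suppose that all vertices of an edge $e$ have value $b$. In the $(e,b)$-refutation, $X$ leads to some leaf. This leaf falsifies no clause, and it is not dead by Claim A. This is a contradiction.

**Item 2.** Let $S$ be independent with density at least $\delta$. For some $b$ there is no $(S,b)$-refutation. Indeed, two refutations together use at most $m$ vertices, and would give an edge inside $S$. Fix such a $b$.

Grow a decision tree from the empty assignment. Split a leaf $C$ on an unassigned variable $z$ whenever both $C[z\mapsto0]$ and $C[z\mapsto1]$ are alive. If the tree ever had $K$ leaves, they would be short, pairwise incompatible and alive, contrary to Claim B. So the process stops with fewer than $K$ leaves.

Call a leaf *closable* if one can attach to it a tree with at most $K$ leaves, each of which is dead or falsifies a clause. Since there is no $(S,b)$-refutation, some leaf $C$ is not closable.

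The leaf $C$ was not split. For each variable $z$ outside its domain, we can therefore choose $X(z)$ so that $C[z\mapsto1-X(z)]$ is dead. Let $X$ agree with $C$ on the remaining variables. Then

$$
\text{every extension of }C\text{ that disagrees with }X\text{ is dead.} \tag{3}
$$

Suppose that $X$ falsifies a clause. Querying the unassigned variables of this clause below $C$ gives at most $8\le K$ leaves. One of them falsifies the clause, and the others are dead by (3). Thus $C$ is closable, a contradiction. Hence $X$ satisfies $\Psi$. ∎

To write down an automaton, we will need a known proper partition that is optimal when $\Psi$ is unsatisfiable. We obtain one by taking a product with a clique, as in a classical argument for graphs [4].

**Lemma 2.** *Given $\Psi$ and $s$ as above, one can construct in time polynomial in $N+s$ a succinct hypergraph $G$ without singleton edges, such that grouping the vertices by their last $s$ bits is a proper partition. If $\Psi$ is satisfiable, then $\chi(G)\le2$. Otherwise $\chi(G)=2^s$.*

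*Proof.* Take $H$, $V$ and $m$ from Lemma 1. The vertex set of $G$ is $V\times\{0,1\}^s$. A set of at most $2m$ vertices is an edge if its first components include an edge of $H$ and its second components are not all equal. Grouping by the second component is then proper. Every proper partition of $H$ also induces one of $G$, so $\chi(G)\le\chi(H)$.

Suppose that $G$ has a proper partition into fewer than $2^s$ classes. For each $u\in V$, some class contains two vertices with first component $u$. Assign $u$ to the first such class. If all vertices of an edge of $H$ were assigned to the same class, their two copies each would form an edge of $G$ inside that class. So $H$ has a proper partition into fewer than $2^s$ classes. The largest has density at least $2^{-s}$, and $\Psi$ is satisfiable by Lemma 1. ∎

## 4 From Hypergraphs to Hanoi Omega-Automata

Fix a succinct hypergraph $G$ on $\Sigma=\{0,1\}^r$ without singleton edges. We use its vertices as letters. A finite word is *constant* if it has the form $a^i$ with $a\in\Sigma$ and $i\ge0$.

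An automaton that accepts all constant words has, for each letter $a$, a state with a cycle on a power of $a$. We want the letters that share such a state to form an independent set. If they contain an edge, concatenating their cycles should produce a word outside the language.

A small automaton must be able to check this word, so the word has to carry a witness that its letters contain an edge. We do not control the lengths of the cycles. We therefore write the witness in the number of times each bit changes. Truth values are encoded by divisibility, in the manner of Stockmeyer and Meyer [23].

**Lemma 3.** *One can construct in polynomial time an automaton $\mathcal N$ on finite words over $\Sigma$ with the following properties. It is a nonempty disjoint union of complete deterministic automata, its guards are conjunctions of at most four literals, and:*

1. *$\mathcal N$ rejects every constant word.*
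2. *$\mathcal N$ accepts every non-constant word whose letters form an independent set.*
3. *For every edge $e$, there is a non-constant sequence $b_0,\dots,b_T$ of letters of $e$, with $b_0=b_T$, such that $\mathcal N$ rejects every word in $b_0^+b_1^+\cdots b_T^+$.*

*Proof.* Let $m$ be the number of vertex inputs of the circuit for $G$, and put $M=m^2$. The Cook–Levin construction gives a nonempty 3-CNF

$$
\Phi(x_1,\dots,x_M,u_1,\dots,u_h)
$$

of polynomial size, where each $x_i$ is a block of $r$ variables. It has the property that $\exists u\,\Phi(a_1,\dots,a_M,u)$ holds exactly when $\{a_1,\dots,a_M\}$ contains an edge. Let $p_{j,i}$, for $j\in[r]$ and $i\in[h]$, be the first $rh$ primes greater than $M$. They are polynomially bounded.

A *$j$-change* of a word is a position whose letter differs in bit $j$ from the preceding letter. Let $c_j$ be the number of $j$-changes. We call bit $j$ *certified* if $c_j\ge M$ and $\Phi$ holds under the following assignment:

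- $x_1,\dots,x_M$ are the letters at the first $M$ $j$-changes;
- $u_i$ is true exactly when $p_{j,i}$ divides $c_j$.

The automaton $\mathcal N$ accepts a word if some bit $j$ has $c_j\ge1$ and is not certified.

It has one deterministic component for each $j$ and each clause of $\Phi$. This component stores the last value of bit $j$, the number $\min(c_j,M)$, the residues of $c_j$ modulo the at most three primes relevant to the clause, and the at most three bits of the $x_i$ that occur in the clause. It accepts if $1\le c_j<M$, or if $c_j\ge M$ and the clause is false. It has polynomially many states and inspects at most four bits of each letter.

Item 1 holds because constant words have no changes. For Item 2, some bit changes, and no bit is certified because the letters contain no edge.

For Item 3, take an Euler tour of the complete directed graph on $e$, without loops. Its length is $|e|(|e|-1)\le M$. Let $b_0,\dots,b_T$ traverse this tour $R$ times, where $R\ge M$ is chosen below. Repeating a letter in place alters neither the numbers of changes nor the letters at which they occur. It therefore suffices to certify every changing bit in the word $b_0\cdots b_T$.

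Let $j$ be a bit that is not constant on $e$. One traversal contains $n_j$ changes of this bit, where $1\le n_j\le M$. Every letter of $e$ occurs at one of these changes, since the tour enters it from a letter with the opposite $j$th bit. The list of letters at the first $M$ $j$-changes thus covers $e$, and it does not depend on $R$. Choose $u^j\in\{0,1\}^h$ that satisfies $\Phi$ together with this list.

Having done this for all such $j$, put

$$
R=M\prod_{(j,i):\ u^j_i=1}p_{j,i}.
$$

We have $c_j=Rn_j$. The primes are distinct and exceed both $M$ and $n_j$, so $p_{j,i}$ divides $c_j$ exactly when $u_i^j=1$. Every changing bit is therefore certified. ∎

**The Language of a Hypergraph.** We extend $\mathcal N$ to a simple HOA $\mathcal A_0$. Its state set $Q_0$ consists of the states of $\mathcal N$ and two new states $\iota$ and $\top$. Put $n_0=|Q_0|$. The initial states are $\iota$ and those of $\mathcal N$.

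The propositions are the $r$ bits of a vertex together with a binary *tag*. Letters with tag 0 are identified with $\Sigma$. Each $q\in Q_0$ has its own nonzero tag, and $\#_q$ denotes the letter with this tag and all vertex bits zero. The transitions are:

- those of $\mathcal N$, on letters of $\Sigma$;
- $q\xrightarrow{\#_\top}\top$ for every accepting state $q$ of $\mathcal N$;
- $\iota\xrightarrow{\#_q}q$ and $q\xrightarrow{\#_q}q$ for every $q\in Q_0$.

The letter $\#_\top$ serves as an end marker. The last group of transitions will ensure that no state of $\mathcal A_0$ can be saved. Define

$$
L_G=\mathcal L(\mathcal A_0)\ \cup\ \{a^i\#_\top^\omega : a\in\Sigma,\ i\ge0\}.
$$

**Proposition 4.** *Every proper partition of $G$ into $c$ classes yields a looping HOA for $L_G$ with $n_0+c$ states. Every HOA for $L_G$, with any reachability, safety or Emerson–Lei condition, has at least $n_0+\chi(G)$ states.*

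*Proof.* **From partitions to automata.** For each class $S$, add to $\mathcal A_0$ an initial state with a loop on the letters of $S$ and a transition to $\top$ on $\#_\top$. This state accepts $S^\omega\cup S^*\#_\top^\omega$. Together, the new states accept every word $a^i\#_\top^\omega$.

Every other word they accept already belongs to $\mathcal L(\mathcal A_0)$. For words in $S^\omega$, this holds because $\mathcal N$ is complete. For words $x\#_\top^\omega$ with $x\in S^*$ non-constant, it follows from Lemma 3(2). So the language is $L_G$.

**From automata to partitions.** Let $\mathcal B$ recognize $L_G$ with $k$ states. If it has a safety condition, delete its unsafe transitions. Now, for each of the three kinds of condition, inserting a finite cycle into an accepting run leaves it accepting.

The *test word* of $a\in\Sigma$ is $a^{k+1}\#_\top^\omega$, and that of $\#_q$ is $\#_q^\omega$. All test words belong to $L_G$. For each such letter $x$, call a state $p$ an *anchor* of $x$ if

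- some accepting run on the test word of $x$ is in $p$ after $i$ letters, for some $1\le i\le k$; and
- $p$ lies on a cycle that reads a word in $x^+$.

Anchors exist, because two of the states reached after $1,\dots,k+1$ letters coincide. Order the states of $\mathcal B$, and let $p(x)$ be the first anchor of $x$. We prove three facts.

*(i) The map $p$ is not constant on any edge $e$.* Otherwise, take $b_0,\dots,b_T$ from Lemma 3(3). At the common anchor, insert cycles for $b_1,\dots,b_{T-1}$ into the run on the test word of $b_0$. Then $\mathcal B$ accepts some $y\#_\top^\omega$ with $y\in b_0^+\cdots b_T^+$. But $y$ is non-constant and rejected by $\mathcal N$, so this word is not in $L_G$.

*(ii) If $q\ne q'$, then $p(\#_q)\ne p(\#_{q'})$.* Otherwise, $\mathcal B$ accepts a word in $\#_q^+\#_{q'}^+\#_q^\omega$, which must belong to $\mathcal L(\mathcal A_0)$. Every transition of $\mathcal A_0$ on $\#_q$ ends in $q$. Hence there is a transition from $q$ on $\#_{q'}$ and one from $q'$ on $\#_q$. The first requires $q=\iota$ or $q'=\top$. The second requires $q'=\iota$ or $q=\top$. These cannot both hold when $q\ne q'$.

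*(iii) For $a\in\Sigma$ and $q\in Q_0$, we have $p(a)\ne p(\#_q)$.* Otherwise, $\mathcal B$ accepts a word in $a^+\#_q^+a^+\#_\top^\omega$, which again must have a run in $\mathcal A_0$. This run reads $a$ from $q$, so $q$ is a state of $\mathcal N$. Only $\iota$ and $q$ can then read $\#_q$, and $\iota$ is not reached by a word in $a^+$. The run is therefore in $q$ both before and after the block of letters $\#_q$. Removing this block shows that $\mathcal N$ accepts a constant word, contrary to Lemma 3(1).

By (ii) and (iii), the map $p$ takes at most $k-n_0$ values on $\Sigma$. By (i), its fibers on $\Sigma$ form a proper partition. Hence $\chi(G)\le k-n_0$. ∎

## 5 State Minimization of Hanoi Omega-Automata

### 5.1 Lower Bounds

Combining the two constructions gives the reduction.

**Lemma 5.** *There is a constant $c_0$ with the following property. Given a succinct 3-CNF $\Psi$ of size $N$ and an integer $s\ge1$, one can construct, in time polynomial in $N$ and $2^s$, a simple HOA $\mathcal A$ with $n\ge2^s$ states such that:*

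1. *if $\Psi$ is satisfiable, then $\mathcal A$ is equivalent to a looping HOA with at most $(N+s)^{c_0}$ states;*
2. *if $\Psi$ is unsatisfiable, then $\mathcal A$ is absolutely minimal.*

*Proof.* Take $G$ from Lemma 2. Apply Proposition 4 to the partition by the last $s$ bits. Each class is defined by a conjunction of literals, so the resulting automaton is simple. It has $n=n_0+2^s$ states, where $n_0$ is polynomial in $N+s$. If $\Psi$ is satisfiable, then $n_0+2$ states suffice. Otherwise, every equivalent HOA has at least $n_0+\chi(G)=n$ states. ∎

**Theorem 6.** *For every $\varepsilon\in(0,1)$, it is NEXP-hard, under polynomial-time many-one reductions, to distinguish the following cases for a simple HOA $\mathcal A$ with $n$ states.*

- *Yes: $\mathcal A$ is equivalent to a looping HOA with at most $n^\varepsilon$ states.*
- *No: $\mathcal A$ is absolutely minimal.*

*Proof.* Apply Lemma 5 with $s=\lceil(c_0/\varepsilon)\log(2N)\rceil$. The construction takes polynomial time. After padding small instances, we may assume $s\le N$. Then

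$$
(N+s)^{c_0}\le(2N)^{c_0}\le2^{\varepsilon s}\le n^\varepsilon. \qquad ∎
$$

A larger value of $s$ gives a wider gap and a lower bound that needs no assumption.

**Corollary 7.** *There is a constant $c$ for which the following holds. Call a simple $n$-state HOA* compressible *if it is equivalent to a looping HOA with at most $(\log n)^c$ states. No nondeterministic polynomial-time machine accepts all compressible HOA and rejects all absolutely minimal simple HOA, even if it need only be correct for large $n$. In particular:*

1. *no polynomial-time algorithm approximates the minimum number of states within a factor $n/(\log n)^{c+1}$;*
2. *every polynomial-time language-preserving transformation fails to remove any state from compressible HOA with arbitrarily many states.*

*Proof.* By the nondeterministic time hierarchy theorem [21], some $L\in\mathrm{NEXP}$ is not in $\mathrm{NTIME}(2^{O(|x|)})$. Reduce an input $x$ to a succinct 3-CNF, and apply Lemma 5 with $s=|x|$. This takes time $2^{O(|x|)}$ and gives $\log n\ge|x|$.

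For a suitable $c$ and all long $x$, the automaton is compressible if $x\in L$, and absolutely minimal otherwise. A machine as in the statement would thus put $L$ in $\mathrm{NTIME}(2^{O(|x|)})$. An algorithm that violates either item would provide such a machine. ∎

**Remark 8.** Theorem 6 and Corollary 7 also hold for nondeterministic symbolic automata on finite words with propositional guards. Make all states accepting, and use the test words $a^{k+1}\#_\top$ and $\#_q^{k+1}$ in Proposition 4. The rest of the argument is the same.

### 5.2 Upper Bounds

**Theorem 9.** *State minimization of HOA is NEXP-complete for each classical type of input and target condition. It is EXPSPACE-complete for Emerson–Lei conditions.*

*Proof.* For classical conditions, hardness follows from Theorem 6, since looping automata belong to every type.

For membership, guess the initial states of the target and a table with one bit for each tuple $(p,c,p',v)$. The bit says whether the letter $v$ enables a transition of color $c$ from $p$ to $p'$. The table has exponential size. Every HOA determines such a table, and every table is realized by guards in disjunctive normal form.

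Now view both automata over the explicit alphabet. Each translates into a state-based Streett automaton whose numbers of states and pairs are polynomial in the original input [11, Sections 3 and 4.2]. Determinization [18] gives parity automata with exponentially many states, in time polynomial in that number and in the alphabet size. Equivalence of deterministic parity automata is decidable in polynomial time. The whole verification therefore takes exponential time.

For Emerson–Lei conditions, enumerate the tables. Translate both automata into Büchi automata with exponentially many states [19], and test equivalence in space polynomial in their size. This uses exponential space.

For hardness, we use that universality of Emerson–Lei automata is EXPSPACE-hard [19]. Given $\mathcal A$, add a fresh proposition. Construct $\mathcal A'$ to accept a word if this proposition is false in the first letter, or if $\mathcal A$ accepts the word obtained by dropping the first letter and ignoring the new proposition. Every letter occurs in some word of $\mathcal L(\mathcal A')$. A one-state looping automaton recognizes $\Gamma^\omega$ for some set $\Gamma$ of letters. Hence $\mathcal A'$ is equivalent to such an automaton exactly when $\mathcal A$ is universal. ∎

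In particular, deciding whether a Büchi HOA has the fewest states among all equivalent Büchi HOA is coNEXP-complete.

The next result shows the role of nondeterminism. An HOA is *complete deterministic* if it has one initial state and each letter enables exactly one transition from each state.

**Proposition 10.** *If the input and the target are complete deterministic HOA with Emerson–Lei conditions, then state minimization is in $\Sigma_2$. Every positive instance has a solution of polynomial size.*

*Proof.* Let $Q$ be the state set of the input $\mathcal A$, and $q_0$ its initial state. Guess a graph on a subset of $Q\times[k]$ that contains $(q_0,1)$. An edge from $(q,p)$ to $(q',p')$ consists of a transition of $\mathcal A$ from $q$ to $q'$ and a triple $(p,c,p')$, where $c$ is a target color. Check two conditions.

1. For every $p$ and every letter $v$, there is a pair $(c,p')$ with the following property. Each vertex $(q,p)$ has the outgoing edge formed by $(p,c,p')$ and the transition of $\mathcal A$ from $q$ on $v$.
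2. On every infinite path from $(q_0,1)$, the two color sequences are both accepting or both rejecting.

Condition 1 is in coNP, since there are only polynomially many pairs $(c,p')$. Condition 2 is also in coNP, since a violation is witnessed by a reachable strongly connected set of edges.

If a target automaton exists, take the part of its product with $\mathcal A$ that is used by runs on words. This graph satisfies both conditions. Conversely, given such a graph, let the target move from $p$ on $v$ according to the first pair allowed by Condition 1. Its guards are Boolean combinations of polynomial size of the guards of $\mathcal A$. Its joint runs with $\mathcal A$ stay in the graph, so Condition 2 gives equivalence. ∎

## 6 Guards of Minimal Automata

Proposition 10 raises the question of whether short guards also suffice for nondeterministic automata. The HOA format allows subformulas to be shared through aliases [3]. In this section we accordingly allow guards to be circuits, and count their gates in the size.

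We first show that the reduction can be decoded efficiently.

**Lemma 11.** *Let $\mathcal A$ be constructed from $\Psi$ and $s$ as in Lemma 5. If $\mathcal B$ is an equivalent HOA with fewer states, then $\Psi$ has a satisfying assignment computed by a circuit of size polynomial in $N$, $2^s$ and $\|\mathcal B\|$.*

*Proof.* Call a circuit *small* if it satisfies such a bound.

**A circuit for an independent set.** The anchor map $a\mapsto p(a)$ from Proposition 4 has a small circuit. It evaluates the guards on $a$ and searches the resulting graph for the required path and cycle. For each state, we hard-wire whether a run can be completed from there to an accepting run by reading $\#_\top^\omega$. For reachability, we store two such bits, according to whether a target color has already occurred.

The fibers of this map form a proper partition of $G$ into fewer than $2^s$ classes. The proof of Lemma 2 then gives an independent set $S$ of $H$, of density at least $\delta=2^{-s}$. Membership in $S$ requires $2^s$ evaluations of the anchor map, so $S$ has a small circuit.

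**Excluding one pattern.** Take $b$, $C$ and the satisfying assignment $X$ from the proof of Lemma 1(2). Let $Z$ be the set of variables outside the domain of $C$, and put $t=\log K$.

For distinct $z_1,\dots,z_t\in Z$, the $K$ extensions of $C$ to these variables are short and pairwise incompatible. The extension that agrees with $X$ is alive. Otherwise all of them would be dead by (3), and $C$ would be closable.

Given a good $v$, the proof of Claim B finds an excluded extension using $f^2$ membership tests for $S$ and Gaussian elimination. There are at most $2^{t\ell}$ tuples of variables. By (2) and a union bound, some list of $O(t\ell/\delta)$ vectors contains a good one for every tuple. Hard-wire this list, and output the pattern of the first excluded extension found. This gives a small circuit $E$ with

$$
E(z_1,\dots,z_t)\ \in\ \{0,1\}^t\setminus\{(X(z_1),\dots,X(z_t))\}. \tag{4}
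$$

If a variable is repeated, let $E$ give different values to two of its occurrences. Then (4) holds on all of $Z^t$.

**Computing the assignment.** It is known that an ability such as (4) yields small circuits [1, 16]. We include a proof, using Yao's next-bit argument [26].

Let $\nu$ be any distribution on $Z$. Draw $z_1,\dots,z_t$ independently from $\nu$, and draw uniform bits $\beta_1,\dots,\beta_t$. Let $\pi_i$ be the probability of the event

$$
\mathcal E_i:\qquad E(z_1,\dots,z_t)=(X(z_1),\dots,X(z_i),\beta_{i+1},\dots,\beta_t).
$$

Then $\pi_0=1/K$ and $\pi_t=0$. So $\pi_{i-1}-\pi_i\ge\eta:=1/(Kt)$ for some $i$.

Predict $X(z_i)$ to be $1-\beta_i$ if $\mathcal E_{i-1}$ occurs, and $\beta_i$ otherwise. Since $\Pr[\mathcal E_{i-1}\text{ and }\beta_i=X(z_i)]=\pi_i/2$, the prediction is correct with probability

$$
\left(\pi_{i-1}-\frac{\pi_i}2\right)+\left(\frac12-\frac{\pi_i}2\right)\ \ge\ \frac12+\eta.
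$$

Fix all random choices other than $z_i$ so that this bound is preserved, and hard-wire $X(z_1),\dots,X(z_{i-1})$. The predictor is now a small circuit in $z_i$, with a size bound that does not depend on $\nu$.

By the minimax theorem, some distribution on these circuits is correct on every $z\in Z$ with probability at least $1/2+\eta$. By Hoeffding's inequality and a union bound, the majority of some $O(\ell/\eta^2)$ of them computes $X$ on all of $Z$. Finally, hard-wire the fewer than $K$ values assigned by $C$. ∎

**Theorem 12.** *For HOA with circuits as guards, the following are equivalent.*

1. *$\mathrm{NEXP}\subseteq\mathrm{P/poly}$.*
2. *There is a polynomial $\pi$ such that every Büchi HOA $\mathcal A$ has an equivalent Büchi HOA with the minimum number of states and size at most $\pi(\|\mathcal A\|)$.*
3. *There is a polynomial $\pi$ with the following property. Whenever a simple HOA $\mathcal A$ with $n\ge2$ states is equivalent to a looping HOA with at most $\sqrt n$ states, it is equivalent to some HOA with fewer than $n$ states and size at most $\pi(\|\mathcal A\|)$.*

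*Proof.* **1 implies 2.** We use the easy witness lemma of Impagliazzo, Kabanets and Wigderson [13], in the form given by Williams [25]. It states that if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, then for every exponential-time verifier, each accepted input has a witness whose bits are computed from their positions by a circuit of polynomial size.

Apply this to the verifier in Theorem 9. Take as target the Büchi condition with one accepting and one non-accepting color, and let $k$ be the minimum number of states. The table indexed by $(p,c,p',v)$ then has a circuit of polynomial size. Fixing $p$, $c$ and $p'$ gives the guards.

**2 implies 3.** Looping automata are Büchi automata.

**3 implies 1.** Apply the reduction of Theorem 6 with $\varepsilon=1/2$, so that $2^s$ is polynomial in $N$. By Item 3 and Lemma 11, every satisfiable succinct 3-CNF has a satisfying assignment computed by a circuit of polynomial size.

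We finish with a standard census argument. Let $L\in\mathrm{NEXP}$, fix an input length $\lambda$, and let $\kappa=|L\cap\{0,1\}^\lambda|$. Consider a nondeterministic machine that receives $\lambda$ in unary and $\kappa$ in binary. It guesses a table of $2^\lambda$ bits with exactly $\kappa$ ones. It then guesses and verifies a witness of membership in $L$ for every position that holds a one. It runs in exponential time, and the only table it can accept is the truth table of $L$ at length $\lambda$.

The Cook–Levin reduction gives a satisfiable succinct 3-CNF of size polynomial in $\lambda$, in which the bits of this table are variables with efficiently computable names. A circuit of polynomial size for a satisfying assignment therefore gives one for $L\cap\{0,1\}^\lambda$. Hence $L\in\mathrm{P/poly}$. ∎

Formulas are circuits, so the lower bound also applies to the model of Section 2. Unless $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, there is a family of simple HOA for which $\sqrt n$ states suffice, but for which removing even one state forces superpolynomial size.
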